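\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tx}{T^{\max}}
\newcommand{\Tn}{T^{\min}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\vD}{v^{\mathrm{D}}}
\newcommand{\vS}{v^{\mathrm{SS}}}
\newcommand{\vT}{v^{\mathrm{Trans}}}

\begin{document}

\title{Transient Line Ratings in AC Optimal Power Flow: Undecidability, Perpetual Overload, and Long-Run Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transient line ratings constrain conductor temperature in place of current. Recent large-scale experiments with AC optimal power flow found that their benefit over steady-state ratings is brief and that they add little computation. We ask whether either finding is a property of the model, using the heat equation with radiation and constant resistance, under constant demand and weather. Our main result is that indefinite safe operation is undecidable. For any conductor and dispatch interval with computable parameters, and a suitable base current, we build one fixed lossless network in which no algorithm decides from the initial temperatures whether demand can be served forever without overheating. In this network no computable look-ahead horizon certifies safety, and from some initial temperatures safe schedules exist but none is computable. With a small fixed temperature tolerance, no ramp limits, and the network as part of the input, the question is PSPACE-complete. Both constructions use reactive flows and exact voltage set points. We also show that the benefit of transient ratings can be permanent. The saving per period is at most the Lagrangian duality gap of the current limits, and it tends to this gap as thermal inertia grows, under strict feasibility and ramp connectivity conditions. For identical conductors, we find the exact largest overload that can be sustained forever.
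\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{Main notation}
\centering
\begin{tabular}{|c|p{0.6\columnwidth}|}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$\AC$, $x$ & Set of single-period dispatches, a dispatch\\
$C(x)$ & Generation cost\\
$\iota_e$, $\ell_e$ & Squared current on line $e$, and its ratio to the steady-state limit\\
$T_{e,t}$ & Temperature at the end of period $t$\\
$\Tn_e$, $\Tx$ & Unloaded equilibrium, temperature limit\\
$h_e$, $H_e$ & Net cooling rate, its value at $\Tx$\\
$\Delta$, $f_e$ & Dispatch interval, temperature update\\
$\vS,\vT,\vD$ & Steady-state, transient and dual values\\
$|\cdot|$ & Maximum norm\\
\hline
\end{tabular}
\end{table}

\IEEEPARstart{A}{n} overhead conductor takes several dispatch intervals to heat up. It can therefore carry more than its steady-state rating for a while without exceeding its temperature limit. Using this margin in dispatch is the aim of electrothermal coordination \cite{banakar}, and transient ratings have recently been priced in Direct Current (DC) market models \cite{zhou}.

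Rabecq, Lee and Sun \cite{rls} placed the nonlinear heat equation inside multi-period AC Optimal Power Flow (ACOPF) and computed stationary points on a 2000-bus system over one-hour horizons. Transient ratings saved $2.12\%$ of summer cost relative to static ratings, against $2.11\%$ for steady-state dynamic ratings. The extra capacity lasted 5 to 20 minutes, and running times barely changed.

An operator, however, does not stop after one hour. A schedule that overloads a line leaves stored heat behind, and it is acceptable only if safe operation can continue. This raises two questions about the model of \cite{rls}. How far ahead must one look to know that operation can continue? And must the benefit of thermal inertia die out?

With constant demand and weather, both questions are easy under DC power flow: a load can be served forever exactly when one dispatch meets the steady-state ratings, and there is no lasting saving (Remark~\ref{rem:convex}). The first is also easy to reduce under AC power flow with steady-state ratings. One repeats a single dispatch, and finding one is NP-hard \cite{bv,lgv} but decidable. We show that combining AC power flow with transient ratings changes both answers.

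\emph{Safe operation is undecidable} (Theorem~\ref{thm:main}). For any computable conductor data and a suitable base current, there is one network for which no algorithm decides whether given initial temperatures allow safe operation forever. No computable look-ahead suffices. From some initial temperatures safe operation is possible, yet every computable schedule eventually overheats a line. With a small fixed temperature tolerance and no ramp limits, the problem over all networks is PSPACE-complete (Theorem~\ref{thm:pspace}).

\emph{The benefit can be permanent.} The long-run saving is at most the duality gap of the current limits. Under strict feasibility and ramp connectivity, it approaches this gap for large thermal inertia (Theorem~\ref{thm:value}). For identical conductors we determine the largest overload that can be rotated forever (Theorem~\ref{thm:overload}). When the binding lines start at their temperature limit, a regular steady-state optimum remains locally optimal in the transient problem, so a local solver can miss this saving (Proposition~\ref{prop:local}).

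\begin{table}[t]
\caption{Comparison with the closest results}
\label{tab:lit}
\centering
\begin{tabular}{@{}lllp{2.6cm}@{}}
\toprule
\textbf{Reference} & \textbf{Inputs} & \textbf{Cooling} & \textbf{Result}\\
\midrule
\cite{bv,lgv} & AC & None & NP-hardness\\
\cite{zhou} & DC & Approximated & Prices\\
\cite{rls} & AC & Quartic & Stationary points\\
\cite{woj} & Finite list & Linear & Averaging criterion, PSPACE-hardness\\
\textbf{This work} & AC & Quartic & Undecidability\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:lit} lists the closest work. Passing an overload from circuit to circuit was proposed and studied numerically in \cite{rotation}. For finitely many modes with linear temperature dynamics, Wojtczak \cite{woj}, extending \cite{green}, characterized safety and average cost under arbitrarily fast switching. He also proved PSPACE-hardness under a minimum dwell time. Theorem~\ref{thm:value} adapts this averaging argument and the time-sharing view of duality \cite{yului}. Decidability under a minimum dwell time is left open in \cite{woj}. We do not settle it, since our inputs form a continuum and our clock is fixed.

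Simulating a machine is the usual route to undecidability in control \cite{bt}, and tolerances are known to restore decidability \cite{ab}. The difficulty here is that the dynamics cannot be designed. They are decoupled, monotone and contracting, their flow is transcendental, and temperatures are constrained only from above. We show that two such lines can still pass a real number to the next period with a second-order error, and we encode a computation so that these errors are summable. To our knowledge, this is the first undecidability result for an optimal power flow model.

These are worst-case results, and they do not contradict the measurements in \cite{rls}. Section~\ref{sec:heat} studies the heat equation, and Section~\ref{sec:model} the network model. Section~\ref{sec:undec} presents the complexity results. Section~\ref{sec:value} treats the long-run value and gives a three-bus example.

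\section{Properties of the Temperature Dynamics}\label{sec:heat}

\subsection{Single-period dynamics}
We use the form of the IEEE 738 heat balance \cite{ieee} derived in \cite{rls}, which has constant resistance and linear convection.

\begin{assumption}\label{ass:heat}
The squared current $\iota$ is constant in each period of length $\Delta$, and each line obeys
\[
\frac{dT}{d\tau}=r'\iota-h(T),\qquad h(T)=K_4T^4+K_1T-K_0',
\]
with $r',K_1,K_0'>0$, $K_4\ge0$ and $H:=h(\Tx)>0$.
\end{assumption}

\begin{assumption}\label{ass:const}
Weather, demand and all operating limits are constant in time.
\end{assumption}

Both assumptions hold throughout. Let $\Tn$ be the positive zero of $h$. Initial temperatures lie in $[\Tn,\Tx]$. The steady-state limit is $\iota^{\max}=H/r'$, and the \emph{loading} is $\ell=\iota/\iota^{\max}$, so that $dT/d\tau=H\ell-h(T)$. Let $f(T,\ell)$ be the temperature after one period. Then $f(\Tx,1)=\Tx$. Temperature is monotone within a period, so the limit need only be checked at period ends. We call $\Tx-T$ the \emph{headroom}.

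\begin{lemma}\label{lem:f}
On $T>0$, $\ell\ge0$, the map $f$ is smooth and concave, with $0<\partial_Tf\le e^{-K_1\Delta}$ and $0<\partial_\ell f\le H\Delta$.
\end{lemma}
\begin{proof}
The bounds follow from the variational equation and $h'\ge K_1$. Since $h$ is convex, a convex combination of two solutions is a subsolution for the combined loading. Comparison gives concavity.
\end{proof}

\subsection{Multi-period bounds}

\begin{lemma}\label{lem:bounds}
Consider loadings $\ell_1,\dots,\ell_M$ on one line.

(a) If $T\le\Tx$ throughout, then
\[
\sum_{t=1}^M(\ell_t-1)\le\frac{\Tx-T_0}{H\Delta}.
\]

(b) Let $\kappa\ge h'(\Tx)$, $a=e^{-\kappa\Delta}$, $z_0=h(T_0)/H$ and $z_t=az_{t-1}+(1-a)\ell_t$. If every $z_t\le1$, then $T\le\Tx$ throughout.
\end{lemma}
\begin{proof}
For (a), integrate $dT/d\tau\ge H(\ell-1)$. For (b), interpolate $z$ by $\dot z=\kappa(\ell-z)$, and put $U=\Tx-H(1-z)/\kappa\le\Tx$. By convexity, $h(V)\ge H-\kappa(\Tx-V)$ for every $V\le\Tx$. Taking $V=T_0$ gives $T_0\le U(0)$. Taking $V=U$ gives $\dot U=H(\ell-z)\ge H\ell-h(U)$. Hence $T\le U$.
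\end{proof}

\subsection{Two lines as a memory}\label{sec:memory}
The number $f(f(\Tx,u),2u)$ increases strictly with $u$. It is below $\Tx$ at $u=1/2$ and above it at $u=1$. So there is a unique $u\in(1/2,1)$ with
\begin{equation}\label{eq:u}
f(f(\Tx,u),2u)=\Tx .
\end{equation}
We choose the base current so that $\iota=1$ per unit has loading $u$. Alternating $\iota=1$ and $\iota=2$ then returns a line to exactly $\Tx$ every second period.

A pair of identical lines, labeled $+$ and $-$, \emph{writes} $s$ in a period if it carries $\iota_\pm=1\pm s$. It \emph{reads} $y$ if it carries $\iota_\pm=2\mp y$. Define
\[
G(d,p,q)=\Tx-f\bigl(f(\Tx-d,u(1+p)),\,u(2+q)\bigr).
\]
If the pair starts with headrooms $d_\pm$, writes $s$ and then reads $y$, its final headrooms are $d'_\pm=G(d_\pm,\pm s,\mp y)$. By \eqref{eq:u} and Lemma~\ref{lem:f}, $G$ is convex, $G(0)=0$, and
\[
\nabla G(0)=(\gamma,-\alpha k,-\alpha),\qquad 0<\gamma<1,\quad \alpha,k>0.
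\]
The next lemma says that the temperature limit forces $y\approx ks$.

\begin{lemma}[Thermal memory]\label{lem:memory}
There are a rational $\eta\in(0,1)$ and constants $\gamma_1\in(0,1)$ and $c_*$ such that the following hold whenever $|s|,|y|\le\eta$.

(a) Writing never overheats a line. Reading overheats any line that starts the period with headroom at most $\eta$.

(b) If $d_\pm\ge0$ and $y=ks$, then $d'_\pm\ge0$.

(c) If $d_\pm\ge0$, $D:=d_++d_-\le\eta$ and $d'_\pm\ge0$, then
\[
|y-ks|\le c_*(D+s^2),\qquad d'_++d'_-\le\gamma_1D+c_*s^2 .
\]
\end{lemma}
\begin{proof}
Since $u<1<2u$, a small $\eta$ gives $u(1+\eta)\le1$ and $f(\Tx-\eta,u(2-\eta))>\Tx$. This proves (a). Convexity gives $G(d,p,q)\ge\gamma d-\alpha(kp+q)$, which proves (b).

For (c), put $X=|y-ks|$. Taylor's formula gives
\[
d'_\pm=\gamma d_\pm\pm\alpha(y-ks)+O(D^2+s^2+X^2).
\]
Both headrooms are nonnegative, so $\alpha X\le\gamma D+O(D^2+s^2+X^2)$. As $X\le(1+k)\eta$, the term in $X^2$ can be absorbed when $\eta$ is small. Thus $X=O(D+s^2)$. Adding the two expansions cancels the terms in $y-ks$ and gives $d'_++d'_-\le(\gamma+O(\eta))D+O(s^2)$.
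\end{proof}

\section{Multi-period ACOPF on an Unbounded Horizon}\label{sec:model}

\subsection{Model}
A \emph{dispatch} $x$ consists of generator outputs, voltage magnitudes $V_i$ and angles $\phi_i\in[-\pi,\pi]$. It satisfies the AC power balance equations and the bounds on generation, voltage magnitudes and angle differences, as in \cite{rls}. No current limit is imposed. The set $\AC$ of dispatches is compact, and the cost $C$ is continuous. A line $ij$ with admittance $Y_{ij}$ carries $\iota_{ij}=|Y_{ij}|^2|V_ie^{\mathrm j\phi_i}-V_je^{\mathrm j\phi_j}|^2$.

\begin{definition}
A \emph{schedule} is a finite or infinite sequence of dispatches whose real generation obeys the ramp limits. These limits always allow a constant output. A schedule is \emph{safe} if $T_{e,t}=f_e(T_{e,t-1},\ell_e(x_t))\le\Tx$ for all $e$ and $t$. A vector $T_0$ of initial temperatures is \emph{sustainable} if it admits an infinite safe schedule.
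\end{definition}

Safe schedules of length $M$ are the feasible points of the $M$-period problem of \cite{rls}. By compactness, $T_0$ is sustainable exactly when that problem is feasible for every $M$.

\subsection{Networks with prescribed currents}
The next result lets us design the set of currents instead of the network. Its proof reduces polynomial equations to addition and inversion, an idea from \cite{aam}.

\begin{proposition}\label{prop:real}
Let $Z\subset\R_+^m$ be a coordinate projection of the real solution set of finitely many polynomial equations, whose solutions all have norm at most $R$. Let $\varepsilon\in(0,1/2]$ be rational. There is a connected lossless network with zero real generation and demand, voltage limits inside $[1-\varepsilon,1+\varepsilon]$ and angle limits $\pm\pi/4$, such that:
\begin{enumerate}
\item the squared currents on $m$ \emph{critical} lines range exactly over $Z$;
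\item every other line carries a current of at most $\varepsilon$.
\end{enumerate}
If the coefficients are rational, so are the admittances, demands, and voltage and generation limits. If the equations are also quadratic, the network can be computed from them and $R$ in polynomial time.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

Every finite union of polytopes in $\R^m_+$ has this form. Introduce selectors with $\beta_j^2=\beta_j$ and $\sum_j\beta_j=1$. Then write each inequality $g\ge0$ of the $j$th polytope as $\beta_jg=w^2$, with a new variable $w$.

\section{Undecidability of Safe Operation}\label{sec:undec}

\subsection{Exact temperature limit}

\begin{theorem}[Undecidability]\label{thm:main}
Fix a conductor, a limit $\Tx$ and an interval $\Delta$, all given by computable real numbers. Use the base current of Section~\ref{sec:memory}. For every rational $\varepsilon\in(0,1/2]$ there is a network as in Proposition~\ref{prop:real}, with rational data, $16$ critical lines and all lines made of this conductor, such that for any ramp limits:

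(a) No algorithm decides whether a given rational vector $T_0$ is sustainable.

(b) There is no computable function $M(T_0)$ on rational initial vectors such that a safe schedule of length $M(T_0)$ implies that $T_0$ is sustainable.

(c) Some rational $T_0$ is sustainable, but no infinite safe schedule from it has a computable sequence of line currents.
\end{theorem}

We simulate a counter machine. A \emph{configuration} is a vector $n=(n^1,n^2,n^3)$ with two counters $n^1,n^2\in\mathbb N$ and a control state $n^3\in\{1,\dots,J\}$. There are finitely many \emph{rules}. A rule $\mathsf r$ specifies a control state $j_{\mathsf r}$, whether each counter is zero or positive, and an increment $b_{\mathsf r}\in\mathbb Z^3$ with $|b_{\mathsf r}|\le J$. It applies to the configurations that match it, and leads to the configuration $n+b_{\mathsf r}$. A \emph{run} is a sequence of such steps.

We encode $n$ by a positive multiple of $(1,n)\in\R^4$. The rule $\mathsf r$ becomes the linear map
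\[
A_{\mathsf r}y=y+y^0\,(0,b_{\mathsf r}),\qquad y=(y^0,y^1,y^2,y^3).
\]
Its domain is the cone $Y_{\mathsf r}$ defined by $|y^3-j_{\mathsf r}y^0|\le y^0/2$ and, for $i=1,2$, by
\[
\begin{cases}
y^i\le y^0/2 &\text{if $\mathsf r$ requires } n^i=0,\\
y^i\ge y^0/2 &\text{if $\mathsf r$ requires } n^i>0.
\end{cases}
\]
Choose $\omega\in(0,1)$ with $\omega^4>\gamma_1$, and a rational $\mu$ with
\begin{equation}\label{eq:nu}
\omega^2<\nu:=\mu k<\omega .
\end{equation}

The critical lines form two \emph{banks}, numbered $0$ and $1$, of four pairs each. A bank reads or writes a vector in $\R^4$, one coordinate per pair. Let $Z$ consist of all vectors of squared currents in which, for some rule $\mathsf r$, one bank reads $y$ and the other writes $s$, where
\begin{equation}\label{eq:Z}
y\in Y_{\mathsf r},\qquad s=\mu A_{\mathsf r}y,\qquad |y|,|s|\le\eta .
\end{equation}
This is a finite union of rational polytopes, so Proposition~\ref{prop:real} gives a network. Its other lines have loading below one and never overheat.

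The signal shrinks by the factor $\nu$ in each period. By \eqref{eq:nu}, this is fast enough for the quadratic errors of Lemma~\ref{lem:memory} to be summable relative to the signal. It is also slow enough that unused headroom fades faster than the signal.

\begin{proposition}[Simulation]\label{prop:sim}
From any configuration $n_0$ one can compute a rational $T_0$ with the following property. For every $M\le\infty$, a safe schedule of length $M$ exists if and only if the machine has a run of $M$ steps from $n_0$. Moreover, each safe schedule follows a run whose control state $n_t^3$ is within $1/4$ of $y^3/y^0$, where $y$ is the vector read in period $t+1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Two-counter machines simulate Turing machines \cite{minsky}. So there is a deterministic one for which it is undecidable whether the run from a given configuration is infinite.

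There is also a decidable infinite binary tree with no computable infinite path \cite{kleene}. Take a second machine that guesses one bit at a time, records each guess by visiting one of two dedicated control states, and halts when the guessed string leaves this tree. We build the network from the disjoint union of the two machines.

Part (a) follows from Proposition~\ref{prop:sim} and the first machine. If $M(T_0)$ existed, running that machine for $M(T_0)$ steps would decide whether it runs forever. This proves (b).

For (c), start the second machine. The tree has an infinite path, so the corresponding $T_0$ is sustainable. From computable currents of an infinite safe schedule we could compute the control states by rounding, and hence a path of the tree. This is impossible.
\end{proof}

\begin{remark}
The construction uses reactive flows only, and it fixes some voltage magnitudes exactly. With purely resistive lines and zero reactive injections, real power obeys the same equations, so the theorem also holds for such networks when there are no ramp limits. The initial temperatures carry the input. We do not claim undecidability when all lines start cold.
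\end{remark}

\subsection{Temperature limit with a tolerance}
Theorem~\ref{thm:main} relies on an exact limit. A tolerance restores decidability, but the required look-ahead can still be exponential.

\begin{theorem}\label{thm:pspace}
Fix a conductor, $\Tx$ and $\Delta$, with the base current of Section~\ref{sec:memory}. Consider networks made of this conductor, with rational data, angle limits in $(-\pi/2,\pi/2)$ with rational tangents, and no ramp limits. There is $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0]$, the following problem is PSPACE-complete. Given a network and a rational $T_0$, distinguish between:
\begin{itemize}
\item $T_0$ is sustainable;
\item every infinite schedule takes some line above $\Tx+\delta$.
\end{itemize}
For every $n$, some instance of the second kind has $4n$ critical lines, size polynomial in $n$, and a safe schedule of length $2^n-1$.
\end{theorem}
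\begin{proof}
See Appendix~\ref{app:pspace}.
\end{proof}

\section{Long-Run Value of Transient Ratings}\label{sec:value}

\subsection{The duality gap of the current limits}
Suppose that $\AC$ is nonempty. Define
\begin{align*}
\vS&=\min\{C(x):x\in\AC,\ \ell(x)\le\mathbf 1\},\\
\Lambda(\lambda)&=\min_{x\in\AC}\ C(x)+\lambda^\top(\ell(x)-\mathbf 1),
\end{align*}
and $\vD=\sup_{\lambda\ge0}\Lambda(\lambda)$. Let $\vT$ be the infimum of $\limsup_M\frac1M\sum_{t\le M}C(x_t)$ over infinite safe schedules. An infeasible problem has value $+\infty$. By the minimax theorem, $\vD$ is the least mean cost of a finite mixture of dispatches whose mean loadings are all at most one.

\begin{theorem}\label{thm:value}
(a) For every $\lambda\ge0$, a safe schedule of length $M$ satisfies
\[
\sum_{t=1}^MC(x_t)\ge M\Lambda(\lambda)-\sum_e\lambda_e\frac{\Tx-T_{e,0}}{H_e\Delta}.
\]
Moreover, $\vD\le\vT\le\vS$.

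(b) Suppose that all lines start strictly below $\Tx$, that some mixture has all mean loadings below one, and that any two dispatches can be joined by a finite schedule. If all heat capacities are multiplied by a factor tending to infinity, then $\vT\to\vD$.
\end{theorem}
\begin{proof}
For (a), sum $C(x_t)\ge\Lambda(\lambda)-\lambda^\top(\ell(x_t)-\mathbf 1)$ and apply Lemma~\ref{lem:bounds}(a). Dividing by $M$ gives $\vD\le\vT$. Repeating a steady-state feasible dispatch is safe, so $\vT\le\vS$.

For (b), fix $\zeta>0$. There is a mixture with rational weights, mean cost below $\vD+\zeta$ and mean loadings below one. Hold each of its dispatches for a long time proportional to its weight, and join them in a cycle by fixed finite schedules. This gives a schedule of some period $P$, with mean cost below $\vD+\zeta$ and mean loadings $\bar\ell_e<1$.

Let $L$ bound all loadings. The sum of $\ell_{e,t}-\bar\ell_e$ over any interval is at most $PL$. Summation by parts in Lemma~\ref{lem:bounds}(b) gives
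\[
z_{e,t}\le a^tz_{e,0}+(1-a^t)\bar\ell_e+(1-a)PL .
\]
Scaling the heat capacities divides $r'$ and $h$ by the same factor. It leaves the loadings and $z_{e,0}<1$ unchanged, and it sends $a$ to $1$. Hence the schedule is safe for all large factors.
\end{proof}

\begin{remark}\label{rem:convex}
Take any convex relaxation of $\AC$ on which $C$ and the $\ell_e$ are convex. Its steady-state value is at most $\vD$, by Jensen's inequality. So whenever a semidefinite or conic relaxation of this kind has value $\vS$, we get $\vT=\vS$. The same holds for DC power flow with convex costs. In that model, $T_0$ is sustainable exactly when $\vS<\infty$.
\end{remark}

With enough margin, no look-ahead is needed at all. The following rule is a discounted form of the multiplicative weights method \cite{ahk}.

\begin{proposition}\label{prop:price}
Consider $m$ lines and no ramp limits. Let $L\ge1$ bound all loadings, and let $\Gamma>0$ bound the range of $C$. Put
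\[
a=e^{-\Delta\max_eh_e'(\Tx)},\qquad \theta=L\sqrt{2(1-a)\ln(m+1)} .
\]
Suppose that $h_e(T_{e,0})\le(1-\theta)H_e$ for all $e$, and that the dual value $\vD_\theta$ for the limits $\ell\le(1-\theta)\mathbf 1$ is finite. Then there is an infinite safe schedule with long-run cost at most $\vD_\theta+\Gamma\theta/L$. Given $\vD_\theta$, each of its dispatches is a global solution of one single-period ACOPF with prices on squared currents and no current limits.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

This margin is useful only when $\Delta$ is short compared with the thermal time constants. The remaining results do not need that restriction.

\subsection{The largest perpetual overload}
Let $T^{(j)}$ be the temperature after $j$ unloaded periods starting from $\Tx$. Define $\rho_m$ by $f(T^{(m-1)},\rho_m)=\Tx$.

\begin{theorem}\label{thm:overload}
Suppose that $m$ lines have the same conductor and weather, and that every dispatch has loading at least $\rho$ on one of them. If some $T_0$ is sustainable, then $\rho\le\rho_m$. Equality is attained by a network as in Proposition~\ref{prop:real}, with real data. Moreover,
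\[
\rho_m\ge\frac{1-a^m}{1-a},\qquad a=e^{-h'(\Tx)\Delta},
\]
with equality when $K_4=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

For example, take $\Delta=5$ minutes and a time constant $1/h'(\Tx)$ of 10 minutes. Then $\rho_2>1.6$. A network can thus run safely forever even though every one of its dispatches exceeds a steady-state current rating by more than $26\%$.

\subsection{Local optimality of the steady dispatch}

\begin{proposition}\label{prop:local}
Let $x^*$ be steady-state feasible, let $\mathcal E^*$ be its set of lines with loading one, and put $g_e=\ell_e-1$. Suppose that there are $\lambda_e>0$ and $\varrho\ge0$ with
\begin{equation}\label{eq:aug}
C(x)+\sum_{e\in\mathcal E^*}\bigl(\lambda_eg_e(x)+\varrho\,g_e(x)^2\bigr)\ge C(x^*)
\end{equation}
for all dispatches near $x^*$. Suppose also that the lines in $\mathcal E^*$ start at $\Tx$. Then $x^*$ has a neighborhood such that, for every $M$, each safe schedule of length $M$ within it costs at least $MC(x^*)$.
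\end{proposition}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

Condition \eqref{eq:aug} is the usual local exactness of the augmented Lagrangian. It follows from second-order sufficiency with strict complementarity \cite{bertsekas}.

\subsection{A three-bus example}
Consider a lossless path $1$--$2$--$3$ with susceptances $b_{12}=50$ and $b_{23}=10$, and no ramp limits.
\begin{itemize}
\item Bus 1 has a synchronous condenser.
\item Bus 2 has $V_2=1$, real demand $2$, a fixed reactive injection $2$, and a generator of zero cost.
\item Bus 3 has a generator of unit cost.
\end{itemize}
Both generators have range $[0,2]$ and unity power factor. The voltages $V_1$ and $V_3$ lie in $[0.95,1.05]$. The angle $\varphi=\phi_3-\phi_2$ is limited by $|\varphi|\le\arcsin0.2$. Line $12$ has $\iota^{\max}=3.5$, and the rating of line $23$ never binds.

The power flow equations give $V_3=\cos\varphi$ and
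\[
C=10\sin\varphi\cos\varphi,\qquad \iota_{12}=(2-10\sin^2\varphi)^2,
\]
for $0\le\sin\varphi\le0.2$. The costly generator relieves line $12$ because its output makes line $23$ absorb reactive power. The steady-state limit requires $10\sin^2\varphi\ge2-\sqrt{3.5}$, so $\vS\approx1.129$.

Now alternate $\sin\varphi=0.2$ and $\varphi=0$, in that order. Then $\iota_{12}$ alternates between $2.56$ and $4$. By Lemma~\ref{lem:bounds}(b), this is safe from every initial temperature if $2.56a+4\le3.5(1+a)$. For $\Delta=5$ minutes, any time constant of at least 8 minutes suffices. The mean cost is below $0.980$, a permanent saving of more than $13\%$.

Near the steady optimum, $C$ is a smooth function of $\ell_{12}$ with negative slope, so \eqref{eq:aug} holds. If line $12$ starts at $\Tx$, the steady dispatch is therefore a local minimum of the transient problem on every horizon.

\section{Conclusions}
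Under constant demand and weather, transient ratings give no lasting benefit when the current limits have no duality gap. In AC networks with a gap, rotating the dispatch can save cost forever and can sustain loads that no steady dispatch serves. Deciding when this is possible is undecidable in one fixed network. It is PSPACE-complete with a small temperature tolerance and no ramp limits. A rolling-horizon method therefore cannot be certified in general by look-ahead alone. It needs more, such as a safe terminal dispatch or a margin as in Proposition~\ref{prop:price}. The size of the gap on real systems, and the decidability of operation from a cold start, remain open.

\appendices

\section{Proof of Proposition~\ref{prop:real}}\label{app:real}

\emph{Normal form.} Add variables $o_e$ with $o_e^2=\iota_e$ for $e\le m$. Introduce a variable for each intermediate result, and use $4zw=(z+w)^2-(z-w)^2$. Every equation is then linear or of the form $y=z^2$, and all solutions are bounded by a computable $R'\ge1$.

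Multiply all variables by $c=\varepsilon/(4R')$. Linear equations stay linear. A square becomes $cy=z^2$, which we split into $y'=cy$ and $y'=z^2$. All solutions now have norm at most $\varepsilon/4$. For every variable $z$, including those introduced below, add a variable $\bar z$ with $z+\bar z=0$. Each linear equation can then be written with positive coefficients.

\emph{Angles.} In a lossless network with susceptances $b_{ij}>0$ and zero real injections $p_i$,
\[
0=\sum_i\phi_ip_i=\sum_{ij}b_{ij}V_iV_j(\phi_i-\phi_j)\sin(\phi_i-\phi_j).
\]
The angle limits make every term nonnegative, so all angles are equal. What remains is the reactive balance
\[
q_i=V_i\sum_jb_{ij}(V_i-V_j).
\]

\emph{Variables.} Create a reference bus with $V=1$. For each variable $z$, create a bus with voltage $1+z\in[1-\varepsilon,1+\varepsilon]$, and join it to the reference bus. All these buses have reactive sources whose limits are too wide to bind.

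\emph{Linear equations.} For $\sum_jb_jz_j=d$ with $b_j>0$, create a bus with $V=1$, no source and reactive demand $d$. Join it to the bus of $z_j$ with susceptance $b_j$. Its reactive balance is exactly this equation.

\emph{Reciprocals.} Let $z$ be a variable of the normal form, or its negative. Add a variable $s$. Also add a bus with no source, fixed reactive injection $\varepsilon/4$ and voltage $1+w\in[1-\varepsilon,1+\varepsilon]$. Join it with unit susceptances to the bus of $s$ and to a linear-equation bus that imposes $w+\bar z=0$. Then $w=z$, and its balance is $(1+z)(2z-s)=\varepsilon/4$. Hence
\[
\frac1{1+z}=\frac4\varepsilon\,(2z-s).
\]
When $|z|\le\varepsilon/4$, this equation gives $|s|<\varepsilon$, so no solution is lost.

\emph{Squares.} For $|y|,|z|<1$, the equation $y=z^2$ is equivalent to
\[
\frac1{1+z}+\frac1{1+\bar z}=\frac2{1+\bar y}.
\]
By the previous step this is a linear equation in the variables, and we impose it as such. The dispatches now correspond exactly to the solutions of the system.

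\emph{Currents.} The critical line $e$ is the line from the bus of $o_e$ to the reference bus. Give it susceptance $1/c$. Its squared current is then the original, unscaled $\iota_e$.

Finally, multiply all other susceptances and all fixed injections by a small positive rational. No critical line touches a bus without a source, so the equations are unchanged. All other currents become at most $\varepsilon$. Each step preserves rationality, and takes polynomial time for quadratic equations. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

\emph{Initial temperatures.} Put $N_0=\max(J,|n_0|)$ and $N_t=(t+1)N_0$. Along any run, $|(1,n_t)|\le N_t$. Let
\[
\sigma=\sigma_*/N_0^3,\qquad s_0=\sigma\,(1,n_0),
\]
where $\sigma_*>0$ is a small rational fixed below. The letter $c$ denotes constants that do not depend on $n_0$, $t$ or $\sigma_*$.

Each line of bank $1$ gets a headroom in $[0,\sigma^2]$. Line $(i,\pm)$ of bank $0$ gets a temperature $f(\Tx-d,u(1\pm s_0^i))$ with $d\in[0,\sigma^2]$. Thus bank $0$ behaves as if it had written $s_0$ in a period $0$. Each of these temperatures may be chosen from a nondegenerate interval. The endpoints are computable, because $f$ and $u$ are. So rational choices can be computed. The other lines get any fixed rational temperature in $[\Tn,\Tx]$.

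\emph{A run gives a safe schedule.} Set
\[
s_t=\sigma\nu^t(1,n_t),\qquad y_{t+1}=ks_t .
\]
In period $t$, let bank $t\bmod2$ write $s_t$, and let the other bank read $y_t$. If $\mathsf r$ leads from $n_t$ to $n_{t+1}$, then $y_{t+1}\in Y_{\mathsf r}$ and $s_{t+1}=\mu A_{\mathsf r}y_{t+1}$. All these vectors have norm at most $c\sigma_*$, so \eqref{eq:Z} holds for small $\sigma_*$. Lemma~\ref{lem:memory}(a) and (b) give safety. Real generation is zero, so the ramp limits hold.

\emph{A safe schedule gives a run.} Take a safe schedule of length $M$. In each period $t$, choose a rule for which \eqref{eq:Z} holds, and let $y_t$ and $s_t$ be the vectors read and written. We prove the following by induction on $t\le M$:
\begin{enumerate}
\item bank $j\bmod2$ writes in period $j$, for $j\le t$;
\item the chosen rules form a run $n_0,\dots,n_t$;
\item $|s_j|\le2\sigma\nu^jN_j$ for $j\le t$.
\end{enumerate}
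This holds for $t=0$. Suppose it holds for some $t<M$.

\emph{Step 1: the headroom is small.} Since $\nu<\omega$, we have $|s_j|\le c\sigma N_0\omega^j$ for $j\le t$. Let $D_j$ be the largest total headroom of a pair in bank $j\bmod2$ at the start of period $j$. Then $D_0,D_1\le2\sigma^2$. For $j<t$, as long as $D_j\le\eta$, Lemma~\ref{lem:memory}(c) gives
\[
D_{j+2}\le\gamma_1D_j+c_*|s_j|^2 .
\]
As $\gamma_1<\omega^4$, induction on $j$ yields
\begin{equation}\label{eq:D}
D_j\le c\,\sigma^2N_0^2\,\omega^{2j},\qquad j\le t+1.
\end{equation}
For small $\sigma_*$ this is at most $\eta$, which justifies each use of the lemma. By Lemma~\ref{lem:memory}(a), bank $(t+1)\bmod2$ cannot read in period $t+1$. So it writes, and the other bank reads.

\emph{Step 2: the errors are summable.} For $j\le t$, put
\[
E_j=\frac{y_{j+1}-ks_j}{k\sigma\nu^j}.
\]
Lemma~\ref{lem:memory}(c) and \eqref{eq:D} give $|E_j|\le c\sigma N_0^2(\omega^2/\nu)^j$. Since $\omega^2<\nu$,
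\begin{equation}\label{eq:E}
\sum_{j\le t}N_j|E_j|\le c\sigma N_0^3=c\sigma_*\le\zeta:=\frac1{20J},
\end{equation}
once $\sigma_*$ is small enough. This fixes $\sigma_*$, independently of $n_0$ and $t$.

\emph{Step 3: the rule applies.} Put $\hat s_j=s_j/(\sigma\nu^j)$ and $\hat y_{j+1}=y_{j+1}/(k\sigma\nu^j)$. Then $\hat y_{j+1}=\hat s_j+E_j$ and $\hat s_{j+1}=A_{\mathsf r}\hat y_{j+1}$, where $\mathsf r$ is the rule of period $j+1$. Unrolling this recursion gives
\begin{equation}\label{eq:unroll}
\hat y_{t+1}=(1,n_t)+\sum_{j\le t}\bigl[E_j+E_j^0\,(0,n_t-n_j)\bigr].
\end{equation}
Write $\hat y=\hat y_{t+1}$. By \eqref{eq:E},
\[
|\hat y^0-1|\le\zeta,\qquad |\hat y^i-n_t^i|\le\zeta(2+n_t^i),\quad i=1,2,3.
\]
A zero counter therefore has $\hat y^i\le0.1<\hat y^0/2$. A positive counter has $\hat y^i\ge0.85>\hat y^0/2$. For the control state,
\[
|\hat y^3-n_t^3\hat y^0|\le\zeta(2+2J)\le0.2<\hat y^0/4 .
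\]
So $\hat y$ can lie in $Y_{\mathsf r}$ only if $\mathsf r$ applies to $n_t$. The rule chosen in period $t+1$ thus leads to a configuration $n_{t+1}$. The last inequality also proves the claim about $y^3/y^0$.

Applying $A_{\mathsf r}$ to \eqref{eq:unroll} replaces $n_t$ by $n_{t+1}$. Hence
\[
|\hat s_{t+1}|\le N_{t+1}+\zeta(2+N_{t+1})\le2N_{t+1},
\]
which completes the induction. \hfill$\square$

\section{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}

\emph{Hardness.} Define $w^*>2$ by $f(f(\Tx,0),uw^*)=\Tx$. Both $f(f(\Tx,u),uw^*)$ and $f(\Tx,2u)$ exceed $\Tx$. By continuity there are $\zeta\in(0,\Tx-\Tn)$ and $\delta_0>0$ such that
\begin{align*}
f(f(\Tx-\zeta,u),uw)&>\Tx+\delta_0,\\
f(\Tx-\zeta,2u)&>\Tx+\delta_0,
\end{align*}
for all $w$ close to $w^*$.

Let $I=[\Tx-\zeta,\Tx]$. By contraction, the two-period sequences $\iota=(1,2)$ and $\iota=(0,w^*)$ map $I$ into $(\Tx-\zeta,\Tx]$. Fix a rational $w\in(2,w^*)$ close enough to $w^*$ that the inequalities above hold and $(0,w)$ maps $I$ into itself.

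A pair of lines now writes a bit by carrying $(\iota_+,\iota_-)=(1,0)$ or $(0,1)$. It reads that bit by carrying $(2,w)$ or $(w,2)$, respectively. Starting from $I$, there are three cases.
\begin{itemize}
\item A write followed by the correct read is safe and returns both lines to $I$.
\item A write followed by the wrong read gives one line the sequence $(1,w)$, which ends above $\Tx+\delta_0$.
\item A read with no preceding write also ends above $\Tx+\delta_0$.
\end{itemize}

Consider a Boolean circuit that computes a partial map on $\{0,1\}^n$, together with a starting string. Deciding whether the orbit is infinite is PSPACE-hard, since the map can be the step function of a space-bounded Turing machine. Use two banks of $n$ pairs. Let $Z$ require that one bank reads a string in the domain and that the other writes its image. Quadratic equations in binary variables describe $Z$, so Proposition~\ref{prop:real} gives a network in polynomial time.

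Start bank $1$ in $I$. Start bank $0$ in $f(I,0)$ or $f(I,u)$, as if it had just written the starting string. Three fixed rational temperatures suffice. By the three cases, a schedule that stays at or below $\Tx+\delta_0$ must alternate the banks and follow the orbit. Following the orbit is safe. This proves hardness. A binary counter that stops at its largest value gives the last claim of the theorem.

\emph{Membership.} Let $\lfloor\cdot\rfloor$ round down to a multiple of a fixed rational $\xi>0$. For each line put $\hat T_0=\lfloor T_0\rfloor$ and $\hat T_t=\lfloor f(\hat T_{t-1},u\lfloor\iota_t\rfloor)\rfloor$. By Lemma~\ref{lem:f},
\[
0\le T_t-\hat T_t\le\frac{\xi(1+H\Delta)}{1-e^{-K_1\Delta}} .
\]
Choose $\xi$ so that this bound is below $\min(\delta,\Tn)$.

Form a graph on the grid vectors with entries in $(0,\Tx]$. Draw an arc when some dispatch produces the corresponding rounded transition. The transitions of one line form a fixed finite table, because large currents always overshoot. In rectangular coordinates, the existence of an arc is an existential sentence over the reals of polynomial size. Such sentences can be decided in polynomial space \cite{canny}.

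If $T_0$ is sustainable, there is an infinite path from $\hat T_0$. Conversely, an infinite path gives a schedule that stays below $\Tx+\delta$. An infinite path exists exactly when a cycle is reachable. This can be tested in nondeterministic polynomial space, and hence in polynomial space by Savitch's theorem. \hfill$\square$

\section{Proofs of Section~\ref{sec:value}}\label{app:value}

\subsection{Proof of Proposition~\ref{prop:price}}
Put $g_e=\ell_e-(1-\theta)$ for $1\le e\le m$, and $g_0=L(C-\vD_\theta)/\Gamma$. These functions take values in $[-L,L]$, and some mixture makes all their means nonpositive. Define
\[
\beta=\frac1L\sqrt{\frac{2\ln(m+1)}{1-a}},\qquad
\Psi(\xi)=\frac1\beta\ln\sum_{e=0}^me^{\beta\xi_e}.
\]
Start with $\xi_0=0$. In period $t$, let $\pi_t=\nabla\Psi(a\xi_{t-1})$, which is a positive probability vector. Choose $x_t$ to minimize $\pi_t^\top g(x)$ over $\AC$, and set $\xi_t=a\xi_{t-1}+(1-a)g(x_t)$.

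The mixture shows that $\pi_t^\top g(x_t)\le0$. Hoeffding's lemma and the convexity of $\Psi$ give
\begin{align*}
\Psi(\xi_t)&\le\Psi(a\xi_{t-1})+\tfrac12\beta(1-a)^2L^2\\
&\le a\Psi(\xi_{t-1})+(1-a)\bigl[\Psi(0)+\tfrac12\beta(1-a)L^2\bigr].
\end{align*}
The bracket equals $\theta$. By induction, $\xi_{e,t}\le\Psi(\xi_t)\le\theta$ for all $e$ and $t$. In Lemma~\ref{lem:bounds}(b) we then have
\[
z_{e,t}=a^tz_{e,0}+(1-a^t)(1-\theta)+\xi_{e,t}\le1,
\]
so the schedule is safe. Finally,
\[
\sum_{t\le M}g_0(x_t)=\sum_{t<M}\xi_{0,t}+\frac{\xi_{0,M}}{1-a}\le M\theta+\frac\theta{1-a},
\]
which gives the cost bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:overload}}
Suppose that $\rho>\rho_m$ and that an infinite safe schedule exists. In each period, keep loading $\rho$ on one line that has at least this loading, and set the other $m-1$ loadings to zero. This only lowers temperatures. Call a period with loading $\rho$ a \emph{pulse}.

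For $T\in(\Tn,\Tx]$, define $S(T)=\int_T^{\Tx}dU/h(U)\ge0$. Along a trajectory,
\[
\frac{dS}{d\tau}=1-\frac{H\ell}{h(T)} .
\]
Let $T^*(\tau)$ be the one-period trajectory with loading $\rho_m$ from $T^{(m-1)}$ to $\Tx$. It takes $S$ from $(m-1)\Delta$ to $0$, so
\[
\int_0^\Delta\frac{H\rho_m}{h(T^*)}\,d\tau=m\Delta .
\]
During a safe pulse we have $T\le T^*$ at all times, since otherwise comparison would make the line end above $\Tx$. After the first pulse of a line, $S$ is finite. Each later pulse contributes at least $m\Delta\rho/\rho_m$ to $\int H\ell/h(T)\,d\tau$.

As $S\ge0$, each line has at most $M\rho_m/(m\rho)+O(1)$ pulses in $M$ periods. Summing over the lines gives $M\le M\rho_m/\rho+O(1)$, a contradiction.

For sharpness, take the steady-state rating as base current. Apply Proposition~\ref{prop:real} to the set of the $m$ coordinate vectors multiplied by $\rho_m$. Starting from $\Tn$, pulse the lines in cyclic order. Each pulse begins at or below $T^{(m-1)}$, so it is safe.

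Finally, apply Lemma~\ref{lem:bounds}(b) with $z_0=1$, followed by $m-1$ unloaded periods and one period of loading $\rho$. It certifies safety when $a^m+(1-a)\rho\le1$. For $K_4=0$, the comparison in that lemma is an equality. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:local}}
Fix $e\in\mathcal E^*$. Write $g_t=g_e(x_t)$, and let $d_t\ge0$ be the headroom, with $d_0=0$. In a small neighborhood of $x^*$ we have $|g_t|\le\zeta$, with $\zeta$ as small as we like. By Lemma~\ref{lem:f}, $d_t=O(\zeta)$ uniformly in $t$.

Expanding $f$ at $(\Tx,1)$ gives
\[
d_t=a_ed_{t-1}-b_eg_t+O(d_{t-1}^2+g_t^2),
\]
with $0<a_e<1$ and $b_e>0$. For small $\zeta$ it follows that $|g_t|=O(d_{t-1}+d_t)$. Therefore
\[
\sum_{t\le M}(\lambda_eg_t+\varrho g_t^2)\le\Bigl(-\frac{\lambda_e(1-a_e)}{b_e}+O(\zeta)\Bigr)\sum_{t\le M}d_t\le0,
\]
with constants independent of $M$. Summing \eqref{eq:aug} over the periods proves the claim. \hfill$\square$

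\end{document}
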